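# Sequential Versus Batch CSI Feedback in Small Cell Networks Under Time Average QoS Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multi-antenna small cell network that minimizes its transmit power under time average quality of service (QoS) constraints of the form "signal minus $\nu$ times interference". Each base station may collect channel reports from $B$ user terminals per slot. We ask how much is lost by naming these terminals in one batch, instead of choosing each one after seeing the earlier reports. The fading is i.i.d. up to path loss, and a base station serves $K$ terminals with $L$ distinct values of $\nu>0$.

We prove that for $B\ge2$, a batch of $(L+1)(B-1)+2$ reports is as good as any sequential use of $B$ reports. For the per-slot control problem, no smaller number works for all fading laws. If the budgets are equal, the loss can instead be made up by raising the peak power, by a factor of at most $K+L$. With a fixed number of antennas and $\nu$ bounded away from zero, a factor $O(L\log 2K)$ suffices, and $O(L)$ suffices under Rayleigh fading with exact reports. Single-antenna instances of the per-slot problem require factors arbitrarily close to $L$ under Rayleigh fading, and to $1+\frac12+\dots+\frac1K$ for $L=1$ under other fading laws.

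## I. Introduction

A small cell base station (SCBS) needs channel state information (CSI) for two purposes: to find a user terminal (UT) worth serving, and to steer interference away from the other UTs. When only a few UTs can report in each slot, these purposes compete for the same budget.

Lakshminarayana, Assaad and Debbah [1] studied this situation under time average QoS constraints. In their model the SCBS fixes the set of reporting UTs before it learns anything about the current channels. We call this *batch* feedback. Under *sequential* feedback the SCBS asks one UT at a time. It can, for example, search its own cell until it finds a strong channel, and then spend the remaining reports on the UTs it would disturb. This costs a round trip per report, so it is natural to ask what it is worth.

### Related Work

Batch sampling of channels for queue-based scheduling was analyzed in [2]. Adaptive channel probing was studied in [3] and [4], where a report matters only because its sender might be served. Reference [1] proposes a rule for choosing the batch, which we do not use. It does not consider sequential feedback.

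The ratio between the best adaptive and non-adaptive values of a probing problem is called its adaptivity gap. For monotone submodular objectives it is $e/(e-1)$ under a matroid constraint [5] and $2$ under prefix-closed constraints [6]. For maxima of nonnegative linear functions it is polylogarithmic; see [7], [8] and the references in [8]. These bounds do not apply here, because a report can lower the payoff and several reports may be useful only together. Indeed, our gap can be linear in $K$.

Compensating a probing algorithm with a larger budget is an idea found in [9]. Our main tool is a garbling in the sense of Blackwell [10]. Degradation of observations is used in [11] to rule out gains from adaptivity in hypothesis testing. We know of no earlier bound on the gain from sequential feedback in the model of [1].

### Summary and Contributions

Throughout, the fading is i.i.d. up to path loss. The answer depends on the number $L$ of *service classes* in a cell, that is, of distinct interference weights $\nu>0$ among its $K$ UTs.

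**The price in reports.** For $B\ge2$, a batch of $(L+1)(B-1)+2$ reports matches $B$ sequential reports with no loss. In the per-slot problem this number is exact in the worst case over fading laws, for every $L$ and $B\geq 2$. For one class it is $2B$. With $(L+1)B+1$ reports, the batch can be found by sorting, without knowledge of the fading law.

**The price in peak power.** At equal budgets, batch feedback attains the sequential minimum of the average power once the peak power is multiplied by the adaptivity gap of the per-slot problem. We bound this gap for any number of antennas. For one antenna, exact reports and $\nu\ge1$, its worst-case value lies in the following ranges, where $H_K=1+\frac12+\dots+\frac1K$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $K$ UTs, any classes, any fading | $K$ | $2K$ |
| $K$ UTs, one class, any fading | $H_K$ | $2H_K+2$ |
| $L$ classes, any $K$, Rayleigh fading | $L$ | $22L$ |

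Section II gives the model, and Section III reduces it to a per-slot problem. Sections IV and V treat the two prices. The proofs are in Appendices A, B and C.

*Notations:* $\lambda^{\max}$ is the largest eigenvalue, $x^+=\max(x,0)$, $\mathbf I$ is the identity matrix, and $\succeq$ is the positive semidefinite order.

## II. System Model

There are finitely many SCBSs with $N_t$ antennas each, and finitely many single-antenna UTs. Each UT is served by one SCBS. The channel from SCBS $i$ to UT $k$ in slot $t$ is $\sqrt{\sigma_{i,k}}\,\mathbf h_{i,k}[t]$, with arbitrary path gains $\sigma_{i,k}\ge0$. The vectors $\mathbf h_{i,k}[t]$ are i.i.d. over $i,k,t$, with $\mathbb E[\mathbf h\mathbf h^H]=\mathbf I$ and $\mathbb E\|\mathbf h\|^4<\infty$. *Rayleigh fading* means $\mathbf h\sim\mathcal{CN}(0,\mathbf I)$.

The SCBSs use linear beamforming, and the noise power is $1$. Let $S_k[t]$ and $I_k[t]$ be the signal and interference powers at UT $k$. The QoS metric of [1] is
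$$\gamma_k[t]=S_k[t]-\nu_k(I_k[t]+1),\qquad \nu_k>0 .$$
Given real targets $\lambda_k$, and writing $P_i[t]$ for the transmit power of SCBS $i$, the problem is
$$\min\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E P_i[t]\quad\text{s.t.}\quad \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\gamma_k[t]\ge\lambda_k,\quad P_i[t]\le P. \tag{1}$$

### A. CSI Feedback Model

In each slot an SCBS asks at most $B$ UTs, from any cells, to report their channels from that SCBS. A report reveals $\mathbf X=\mathbf h\mathbf h^H$. If all links use the same quantizer for $\mathbf h$, we put $\mathbf X=\mathbb E[\mathbf h\mathbf h^H\mid\text{report}]$ instead. Outside the Rayleigh results, we use only that these matrices are i.i.d. and positive semidefinite with mean $\mathbf I$.

An SCBS may base its decisions on all earlier slots and on the reports it has received in the current slot. We write $P^{\rm bat}_{\inf}(B,P)$ and $P^{\rm seq}_{\inf}(B,P)$ for the infimum in (1) under batch and sequential feedback. The infimum is $\infty$ if the targets are infeasible.

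### B. Service Classes

For a given SCBS, the $K$ UTs it serves are its *own* UTs, and the others are *foreign*. Own UTs with the same $\nu_k$ form a class. There are $L$ such classes, and class $l$ has $K_l$ members and parameter $\nu^{(l)}$. The foreign UTs form one further class, whatever their parameters.

## III. Reduction by Lyapunov Optimization

Fix an SCBS and drop its index. Given queue-lengths $Q_k\ge0$ and a parameter $V>0$, define
$$a_k=Q_k\sigma_k\mathbf 1_{\{k\text{ own}\}},\qquad b_k=\nu_kQ_k\sigma_k,\qquad c_k=a_k+b_k .$$
UTs with $b_k=0$ play no role and are discarded. We call $b_k$ the *weight* of UT $k$, and break ties by a fixed order. Within a class, $a_k$ and $c_k$ are proportional to $b_k$.

If the set $S$ has reported, let $\hat{\mathbf X}_k=\mathbf X_k$ for $k\in S$ and $\hat{\mathbf X}_k=\mathbf I$ otherwise. For an own UT $j$, put
$$\mathbf A_j(S)=a_j\hat{\mathbf X}_j-\sum_{k\ne j}b_k\hat{\mathbf X}_k-V\mathbf I=c_j\hat{\mathbf X}_j-\mathbf M,\qquad \mathbf M=\sum_kb_k\hat{\mathbf X}_k+V\mathbf I. \tag{2}$$

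In the *per-slot problem*, a procedure first collects reports. It then either stays silent, for payoff $0$, or serves an own UT $j$ with a unit vector $\mathbf w$, for payoff $\mathbf w^H\mathbf A_j\mathbf w$. The served UT need not have reported. Define
$$g_j(S)=\lambda^{\max}(\mathbf A_j(S))^+,\qquad u_j(S)=\mathbb E\,g_j(S),\qquad F(S)=\mathbb E\max_jg_j(S).$$

Up to the factor $P$, the feedback problem of [1] is $F^{\rm bat}(B)=\max_{|S|\le B}F(S)$. Let $F^{\rm seq}(B)$ be the supremum of the expected payoff over sequential procedures. We may assume that procedures are deterministic and never accept a negative payoff. The *contribution* of a set of runs is the expectation of the payoff times the indicator of that set.

---
**Algorithm 1 (Batch feedback with peak power $P'$).** Start from $Q_k[0]=0$. In each slot:

- SCBS $i$ chooses a set $S_i$ from the queue-lengths and collects its reports.
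- If $\max_jg_j(S_i)>0$, it serves a maximizing UT $j$ with power $P'$ along a top eigenvector of $\mathbf A_j(S_i)$. Otherwise it is silent.
- The virtual queues are updated by $Q_k[t+1]=(Q_k[t]+\lambda_k-\gamma_k[t])^+$.

---

The beamforming step is that of [1]. The following is a standard drift-plus-penalty bound [12].

**Proposition 1.** *Suppose that $P^{\rm seq}_{\inf}(B,P)<\infty$, and that $P'F_i(S_i)\ge PF_i^{\rm seq}(B)$ for all $i$ and all queue-lengths. Then Algorithm 1 meets every QoS target. Its time average power is at most $P^{\rm seq}_{\inf}(B,P)+C_1/V$, where $C_1$ does not depend on $V$.*

The proof is in Appendix A, Part I. It remains to compare the per-slot values.

## IV. Matching Sequential Feedback with Additional Reports

### A. Algorithm Design

The report of a heavy UT can imitate the report of a lighter one. A fixed batch can therefore imitate a sequential procedure, provided that we can assign a heavier member of the batch to each request as it arrives.

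Say that $T$ *dominates* $R$ if some injection from $R$ to $T$ never decreases the weight. The first lemma is a classical greedy matching argument, as in [13].

**Lemma 1.** *Let the members of $R$ arrive one at a time. Give each the lightest unused member of $T$ that is at least as heavy. If $T$ dominates $R$, this rule never fails.*

**Lemma 2.** *Fix a set $T$ of UTs and a set $J\subseteq T$ of own UTs, and follow a run of a sequential procedure. Whenever it asks a UT $k$, or serves a UT $k$ that has not reported, either abandon the run or assign to $k$ an unused $\varphi(k)\in T$ with $b_{\varphi(k)}\ge b_k$. This choice may use only the reports already received.*

*Consider the runs that are not abandoned and that serve a UT $j$ whose image $\varphi(j)$ lies in $J$ and in the class of $j$. Their contribution is at most $\mathbb E\max_{m\in J}g_m(T)$.*

Both lemmas are proved in Appendix A, Part II. They suggest the following choice of batch.

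---
**Algorithm 2 (Sorting rule).** Ask the $B$ heaviest UTs of each of the $L+1$ classes. In the class containing the own UT with the largest $c_k$, also ask the next heaviest UT. A class with too few members is asked in full.

---

### B. Performance Analysis

**Theorem 2.** *Let $L\ge1$, $B\ge2$ and $B^\star=(L+1)(B-1)+2$.*

*(a) For every fading law, every $N_t$ and all weights, $F^{\rm seq}(B)\le F^{\rm bat}(B^\star)$. Also $F^{\rm seq}(B)\le F(S)$ for the set $S$ of Algorithm 2, which has at most $(L+1)B+1$ members.*

*(b) There is an instance with $L$ own classes, $N_t=1$ and a finitely supported fading law for which $F^{\rm bat}(B^\star-1)<F^{\rm seq}(B)$.*

The proof is in Appendix B. In the instance of part (b), the first report tells the SCBS which class is worth asking, so a batch has to cover all classes. Proposition 1 with $V\to\infty$ gives the following.

**Corollary 3.** *If every SCBS has at most $L$ own classes and $B\ge2$, then $P^{\rm bat}_{\inf}(B^\star,P)\le P^{\rm seq}_{\inf}(B,P)$.*

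The number $B^\star$ does not depend on the numbers of cells, UTs or antennas.

## V. Matching Sequential Feedback with Additional Peak Power

### A. Upper Bounds

We now give both schemes the same budget. For an own class $l$, let
$$\omega_l=\big\lceil N_t(1+1/\nu^{(l)})\big\rceil-1 .$$
In particular, $\omega_l=1$ when $N_t=1$ and $\nu^{(l)}\ge1$.

**Theorem 4.** *For all weights and all $B\ge1$, we have $F^{\rm seq}(B)\le\Gamma F^{\rm bat}(B)$ with each of the following values of $\Gamma$.*

*(a) For any fading law, $\Gamma=K+L$.*

*(b) For any fading law, $\Gamma=\sum_{l=1}^L\big[1+\omega_l(1+2H_{K_l})\big]$.*

*(c) For Rayleigh fading with exact reports, $\Gamma=\sum_{l=1}^L\big[1+\omega_l(2N_t+19)\big]$.*

The proof is in Appendix C, Parts I–III. Each light own UT that is tried as a receiver uses up a report that could have protected a heavier UT. The $k$-th such trial is worth $O(1/k)$ times the best batch, which gives the harmonic sum. Under Rayleigh fading, the value of the trials decays geometrically once the lost protection begins to matter, and the logarithm disappears.

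Proposition 1 again gives the consequence for the network.

**Corollary 5.** *If $\Gamma$ is at least one of the applicable values in Theorem 4 at every SCBS, then $P^{\rm bat}_{\inf}(B,\Gamma P)\le P^{\rm seq}_{\inf}(B,P)$.*

### B. Lower Bounds

**Theorem 6.** *Let $N_t=1$ and $K\ge2$, with exact reports.*

*(a) Under Rayleigh fading, there are instances with $L=K$ and all $\nu^{(l)}\ge1$ in which $F^{\rm seq}(B)/F^{\rm bat}(B)$ exceeds any given number below $K$.*

*(b) There are instances with $L=1$, $\nu^{(1)}=1$ and bounded fading in which this ratio exceeds any given number below $H_K$.*

The proof is in Appendix C, Part IV.

Theorems 2(b) and 6 concern the per-slot problem. They also give strict inequalities between minimum powers for suitable targets $\lambda_k$, as shown in Appendix A, Part I. Those targets may be negative, in which case they act as limits on the average interference.

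## VI. Conclusion

With i.i.d. fading up to path loss, the value of sequential feedback is governed by the number of service classes. We determined the worst-case price in reports for the per-slot problem exactly. For fixed $N_t$ and $\nu$ bounded away from zero, we bounded the price in peak power by $O(L)$ under Rayleigh fading with exact reports and by $O(\log 2K)$ for one class. Both orders are attained with one antenna.

We have not shown that the product $L\log K$, or the dependence on $N_t$ and $\nu$, is necessary in Theorem 4. The exact price in reports under Rayleigh fading also remains open.

## Appendix A: Performance Bounds and Imitation of Reports

### Part I: Proof of Proposition 1

Fix $Q$ and $V$, and group the terms of $\sum_kQ_k(\gamma_k+\nu_k)-V\sum_iP_i$ by transmitting SCBS. Given its reports, the terms of SCBS $i$ have conditional mean $\sum_j\mathbf w_j^H\mathbf A_j\mathbf w_j$, where the $\mathbf w_j$ are its beamforming vectors. This is at most $P\max_jg_j$. Averaging over time under any feasible sequential policy, and taking the infimum of its power, gives
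$$\sum_kQ_k(\lambda_k+\nu_k)-VP^{\rm seq}_{\inf}(B,P)\le P\sum_iF_i^{\rm seq}(B). \tag{3}$$
The same inequality holds for batch feedback.

Let $\Psi[t]=\frac12\sum_kQ_k[t]^2$. The peak constraint and the fourth moment assumption give a finite bound $C_1$ on $\frac12\sum_k\mathbb E[(\lambda_k-\gamma_k[t])^2\mid Q[t]]$. Under Algorithm 1,
$$\mathbb E\Big[\Psi[t+1]-\Psi[t]+V\sum_iP_i[t]\,\Big|\,Q[t]\Big]\le C_1+\sum_kQ_k[t](\lambda_k+\nu_k)-P'\sum_iF_i(S_i).$$
By the hypothesis and (3), the right side is at most $C_1+VP^{\rm seq}_{\inf}(B,P)$. Summing over $t<T$ gives the power bound and $\mathbb E\Psi[T]=O(T)$. Hence $\mathbb EQ_k[T]/T\to0$. Since $Q_k[T]\ge\sum_{t<T}(\lambda_k-\gamma_k[t])$, the targets are met. ∎

For the converse mentioned in Section V, suppose that a sequential procedure at one SCBS has value above $(P'/P)F^{\rm bat}(B')$ for some $Q,V$. Give the other SCBSs zero path gains. Run the procedure with power $P$ in every slot, and set $\lambda_k=\mathbb E\gamma_k$. The batch version of (3) shows that $P^{\rm bat}_{\inf}(B',P')$ strictly exceeds the average power of this policy.

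### Part II: Proofs of Lemmas 1 and 2

*Lemma 1.* Take an injection that witnesses domination. Suppose that it sends the first arrival to $m'$, while the rule chooses $m$. Then $b_{m'}\ge b_m$. If the injection sends another member of $R$ to $m$, redirect that member to $m'$. The unused part of $T$ thus dominates the rest of $R$, and induction finishes the proof. ∎

*Lemma 2.* Draw the reports $\mathbf X_m$ for $m\in T$, and simulate the procedure as follows. When it asks $k$, toss a hidden coin with probability of heads $\rho_k=b_k/b_{\varphi(k)}$. On heads, answer $\mathbf Y_k=\mathbf X_{\varphi(k)}$. On tails, answer with an independent sample $\mathbf Y_k$ of the same law.

The index $\varphi(k)$ is unused and is determined by earlier answers. Each answer therefore has the correct law and is independent of the earlier ones, so the simulated run has the law of a true run.

Let $\mathcal G$ be generated by the answers. The coin for $k$ is independent of $\mathbf Y_k$, and the rest of the run depends on this coin and on $\mathbf X_{\varphi(k)}$ only through $\mathbf Y_k$. Hence, for every asked $k$,
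$$\mathbb E[\mathbf X_{\varphi(k)}\mid\mathcal G]=\mathbf I+\rho_k(\mathbf Y_k-\mathbf I).$$
All other members of $T$ have conditional mean $\mathbf I$. Write $\hat{\mathbf Y}_k=\mathbf Y_k$ for asked $k$, and $\hat{\mathbf Y}_k=\mathbf I$ otherwise. The matrix $\mathbf M$ of the batch $T$ then satisfies
$$\mathbb E[\mathbf M\mid\mathcal G]=\sum_kb_k\hat{\mathbf Y}_k+V\mathbf I .$$

Suppose that the run serves $j$ with vector $\mathbf w$, and that $m=\varphi(j)\in J$ is in the class of $j$. Then $c_j/c_m=b_j/b_m$. Whether or not $j$ was asked,
$$\mathbb E[c_m\mathbf X_m\mid\mathcal G]=c_j\hat{\mathbf Y}_j+(c_m-c_j)\mathbf I\succeq c_j\hat{\mathbf Y}_j .$$
By (2), the payoff of the run is at most
$$\mathbb E[\mathbf w^H\mathbf A_m(T)\mathbf w\mid\mathcal G]\le\mathbb E\big[\max_{m'\in J}g_{m'}(T)\mid\mathcal G\big].$$
Taking expectations proves the lemma. ∎

## Appendix B: The Number of Reports

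### Part I: Proof of Theorem 2(a)

We may assume that the procedure asks at least one UT. Its first request is a fixed UT $k_1$. Let $z$ be the own UT other than $k_1$ with the largest $c_k$. If there is no such UT, no unreported UT can be served, and $z$ is omitted below.

For an unreported UT $j$ we have $\mathbf A_j=c_j\mathbf I-\mathbf M$. We may therefore assume that, if $z$ has not reported, the only unreported UT that the procedure serves is $z$.

Let $R$ be the set of UTs asked or served in a run. Whether or not $z$ is asked, $R\cup\{k_1,z\}$ has at most $B+1$ members. So $R$ has at most
$$n_C=B-1+|C\cap\{k_1,z\}|$$
members in each class $C$.

Let $T$ consist of the $n_C$ heaviest members of every class $C$, or of all its members if there are fewer. Then $|T|\le B^\star$, and $T\cap C$ dominates $R\cap C$ in every run. Apply Lemma 1 separately in each class. No run is abandoned, so Lemma 2 bounds the value of the procedure by $F(T)$.

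The pair $\{k_1,z\}$ contains the own UT with the largest $c_k$. Hence $n_C\le B+1$ in the class of that UT, and $n_C\le B$ in all other classes. The same argument therefore applies with the set of Algorithm 2 in place of $T$. ∎

### Part II: Proof of Theorem 2(b)

**The UTs.** Put $V=1$, $\Lambda=B^\star(L^2+1)+3$ and $\eta=1/(4\Lambda)$. For $1\le r\le L$, let $\alpha_r=\Lambda+2r-L^2-2$ and $\beta_r=L^2+1-r^2$. Then
$$\alpha_rx+\beta_r=(\Lambda-L^2-2)x+L^2+1+x^2-(x-r)^2 . \tag{4}$$
We use the following $B^\star$ UTs, with $D$ chosen below.

| Group | Type | Size | $(a_k,b_k)$ |
|---|---|---|---|
| $\{o\}$ | foreign | $1$ | $(0,D)$ |
| $G_0$ | foreign | $B-1$ | $(0,L^2+1)$ |
| $G_1=\{z\}$ | own | $1$ | $(\alpha_1,\beta_1)$ |
| $G_*$ | own | $B-1$ | $(1-\eta)(\alpha_1,\beta_1)$ |
| $G_r$, $2\le r\le L$ | own | $B-1$ | $(\alpha_r,\beta_r)$ |

There are exactly $L$ own classes. By (4), $c_z=\Lambda$, and $c_k\le\Lambda-1$ on $G_r$ for $r\ge2$. Thus every own $k\ne z$ has $c_k\le(1-\eta)\Lambda$.

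With $\tau=V+D\hat X_o+\sum_{k\ne o}b_k$, serving $j$ pays
$$c_j\hat X_j-\sum_{k\ne o}b_k(\hat X_k-1)-\tau. \tag{5}$$

**The fading values.** The *high* values are $x_0=1+\eta$, $x_1=1+2\eta$, and $x_r=r$ for $2\le r\le L$. Let $\psi(x)=\max_{k\text{ own}}(a_kx+b_k)$. This function is strictly increasing and $\psi(1)=\Lambda$. By (4), for $r\ge1$ the maximizers at $x_r$ are exactly the members of $G_r$. Set
$$\tau_*=\Lambda-1,\qquad\tau_0=\Lambda-(L^2+\tfrac12)\eta,\qquad\tau_r=\psi(x_r)-\delta\quad(1\le r\le L).$$
Here $\delta>0$ is so small that, for $r\ge1$, we have $\tau_r>\psi(x_{r-1})$ and $\tau_r>a_kx_r+b_k$ for all own $k\notin G_r$.

Let $D=2\psi(x_L)$. For $s\in\{*,0,1,\dots,L\}$, define the *low* value
$$y_s=\Big(\tau_s-V-\sum_{k\ne o}b_k\Big)\Big/D\in(0,\tfrac12).$$
We call the event $X_o=y_s$ *scenario $s$*. If $o$ has reported, then $\tau=\tau_s$ in this scenario.

**The fading law.** Let $n=L+1$, $r(*)=1$, and $r(s)=s$ for $s\ne*$. For small $\epsilon>0$ and constants $p_s>0$ fixed below, put
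$$\Pr(X=x_r)=\epsilon^{\,n+r},\qquad\Pr(X=y_s)=p_s\,\epsilon^{\,3n-r(s)}.$$
The remaining mass is placed at the point $\bar x$ that makes the mean equal to $1$. Thus $\bar x\to1$ as $\epsilon\to0$.

If $\hat X_o\ge\frac12$, every service has negative payoff, because $a_jx_L<D/2$. In particular, a batch without $o$ has value $0$.

**The value of a procedure.** Consider a procedure that asks $o$, then asks a fixed set $S_s$ in scenario $s$, and then acts optimally. This includes all batches containing $o$.

Call the *default* the action of serving $z$ in scenarios $*$ and $0$, and staying silent otherwise. By linearity of (5), its expected payoff is a number $F_0>0$ that does not depend on the sets $S_s$. Call the *gain* the optimal payoff minus the default payoff. The gain is bounded uniformly in $\epsilon$, and it vanishes outside the scenarios.

In scenario $s$, the following events have probability $O(\epsilon^{4n+1})$:

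- Another UT has a low value. The exponent is at least $6n-2L$.
- Two other UTs have high values. The exponent is at least $5n-L$.
- Another UT has a value $x_r$ with $r>r(s)$.

In every remaining case, at most one reporting UT $k\ne o$ differs from $\bar x$, and its value is a high value $x\le x_{r(s)}$. We evaluate (5) with $\bar x$ replaced by $1$. If there is no such $k$, the default is strictly best. Otherwise there are three cases.

*Scenario $0$.* Here $x=x_0$. The best UT to serve is $z$, since $(1-\eta)\Lambda x_0<\Lambda$. Its payoff is positive if $k=z$, and equals $(L^2+\frac12-b_k)\eta$ otherwise. This is positive for own $k$ and negative for $k\in G_0$. The gain is therefore $\eta/2$ for $k\in G_0$, and zero otherwise.

*Scenario $*$.* Here $x\le x_1$. Serving $z$ pays at least $1-2\eta(L^2+1)>0$. Serving an own $k\ne z$ is better exactly when $c_kx>\Lambda$. We have
$$(1-\eta)x_0<1<(1-\eta)x_1,\qquad(\Lambda-1)x_1<\Lambda .$$
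So the gain is positive exactly when $k\in G_*$ and $x=x_1$.

*Scenario $r\ge1$.* Serving $j\ne k$ pays at most $\Lambda-\tau_r<0$. Serving an own $k$ pays $a_kx+b_k-\tau_r$. This equals $\delta$ if $k\in G_r$ and $x=x_r$, and is negative otherwise.

All comparisons with the default are strict, so they persist for $\bar x$ near $1$. In each scenario $s$, the gain is thus positive exactly when $k\in G_s$ and $x=x_{r(s)}$. Choose $p_s$ as the reciprocal of the limiting value of that gain. The value of the procedure is then
$$F_0+\epsilon^{4n}\Big(\sum_s|S_s\cap G_s|+o(1)\Big).$$

The sequential choice $S_s=G_s$ uses at most $B$ reports and makes the sum equal to $B^\star-1$. A batch of at most $B^\star-1$ UTs that contains $o$ makes it at most $B^\star-2$. Taking $\epsilon$ small completes the proof. ∎

## Appendix C: The Peak Power

### Part I: Three Facts About One Class

**Lemma 3.** *Fix an own class $l$.*

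*(i) For every $S$, $\sum_{j\in\text{class }l}u_j(S)\le\omega_lF(S)$.*

*(ii) If $j,k\in S$ belong to the class and $b_j\ge b_k$, then $u_j(S)\ge u_k(S)$.*

*(iii) For a sequential procedure with $B$ reports, the runs that serve an unreported member of the class contribute at most $F^{\rm bat}(B)$.*

*Proof.* (i) We use the trace argument behind the user capacity bound of [14]. If $g_j(S)>0$, then $c_j\operatorname{tr}(\hat{\mathbf X}_j\mathbf M^{-1})>1$ by (2). Equivalently,
$$b_j\operatorname{tr}(\hat{\mathbf X}_j\mathbf M^{-1})>\nu^{(l)}/(1+\nu^{(l)}).$$
On the other hand, $\sum_kb_k\operatorname{tr}(\hat{\mathbf X}_k\mathbf M^{-1})<N_t$. So at most $\omega_l$ members of the class have $g_j(S)>0$ at the same time.

(ii) Exchange the i.i.d. matrices $\mathbf X_j$ and $\mathbf X_k$, and use
$$a_j\mathbf X-b_k\mathbf X'\succeq a_k\mathbf X-b_j\mathbf X'\qquad(\mathbf X,\mathbf X'\succeq0). \tag{6}$$

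(iii) Consider the problem in which only unreported members of the class may be served. Suppose that a set $S$ has reported and $s$ requests remain. Let $z$ be the heaviest member of the class outside $S$. If there is none, the value is zero. Let $R^*$ consist of the $s$ heaviest UTs outside $S\cup\{z\}$, or of all of them if there are fewer.

We first show that $R^*$ is the best batch continuation, whatever the past reports. After a batch $R$, the best UT to serve is the heaviest class member $z'$ that is still unreported; we may assume one exists. If $z\in R$, ask $z'$ instead and serve $z$. By (6) with $\mathbf X=\mathbf I$, this does not lower the value.

So assume that $z\notin R$. The value is then the expectation of a fixed convex function of $\sum_{k\in R}b_k(\mathbf X_k-\mathbf I)$. As a function of any one coefficient $b_k$, this expectation is convex and, by Jensen's inequality, is minimal at $0$. It is therefore nondecreasing for $b_k\geq0$, so $R^*$ is best.

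Now use induction on $s$. After any further request, an optimal continuation is a batch that does not depend on the answer. The request and that batch together form a batch, so $R^*$ is also optimal among sequential continuations. Taking $S=\emptyset$ and $s=B$ proves (iii). ∎

### Part II: Proof of Theorem 4(a) and (b)

Write $F^*=F^{\rm bat}(B)$. We may assume that there are more than $B$ UTs, since otherwise a batch can ask everyone. By Lemma 3(iii), the runs that serve an unreported UT contribute at most $F^*$ per own class.

For an own UT $j$, let $T^j$ consist of $j$ and the $B-1$ heaviest other UTs. Assign $j$ to itself, and assign the other requests within $T^j\setminus\{j\}$ by the rule of Lemma 1. Abandon a run if the rule fails. It cannot fail on a run that asks $j$. By Lemma 2,
$$\text{the runs that ask and serve }j\text{ contribute at most }u_j(T^j)\le F^*. \tag{7}$$
Summing over $j$ and adding $LF^*$ proves (a).

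For (b), fix a class $l$, and let $T_0$ be the set of the $B$ heaviest UTs overall. If $j\in T_0$, then $T^j=T_0$. By (7) and Lemma 3(i), the runs that ask and serve a class member in $T_0$ contribute at most $\omega_lF^*$ in total.

Call the other members of the class *light*, and list them as $e_1,e_2,\dots$ in decreasing order of weight. Let $n$ be the smaller of their number and $B$. For $1\le k\le n$, define
$$T_k=\{\text{the }B-k\text{ heaviest UTs}\}\cup\{e_1,\dots,e_k\},\qquad v_k=u_{e_k}(T_k).$$
Since $|T_k|=B$, Lemma 3(i) and (ii) give
$$k\,v_k\le\sum_{j\le k}u_{e_j}(T_k)\le\omega_lF^*. \tag{8}$$

Suppose that a run serves $e_r$, and that $e_r$ was the $t$-th light UT asked. Call $k=\min(r,t)\le n$ the *type* of the run. We bound the runs of type $k$ by two applications of Lemma 2, each with $T=T_k$ and $J=\{e_k\}$.

- For the runs with $t=k\le r$, assign the $k$-th light UT asked to $e_k$. Abandon the run if that UT is heavier than $e_k$.
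- For the runs with $r=k<t$, assign $e_k$ to itself.

In both cases this special request can be recognized when it is made. Assign all other requests within $T_k\setminus\{e_k\}$ by the rule of Lemma 1, and abandon the run on failure.

On the runs in question, the other requests include $k-1$ light UTs, which are dominated by $\{e_1,\dots,e_{k-1}\}$. At most $B-k$ further requests remain, and these are dominated by the $B-k$ heaviest UTs. So none of these runs is abandoned, and type $k$ contributes at most $2v_k$.

Altogether, class $l$ contributes at most
$$(1+\omega_l)F^*+2\sum_{k=1}^nv_k. \tag{9}$$
By (8), $\sum_kv_k\le\omega_lH_{K_l}F^*$. This proves (b). ∎

### Part III: Proof of Theorem 4(c)

We use the following result of Gao, Smith and Clark [15]. Let $\mathbf h$ and the $\mathbf h_k$ be independent $\mathcal{CN}(0,\mathbf I)$ vectors in $\mathbb C^{N_t}$, and let $b_k\geq0$ and $W,\zeta>0$. Then
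$$\Pr\Big\{\mathbf h^H\Big(\sum_kb_k\mathbf h_k\mathbf h_k^H+W\mathbf I\Big)^{-1}\mathbf h>\zeta\Big\}=\frac{\sum_{i<N_t}\xi_i\zeta^i}{e^{W\zeta}\prod_k(1+b_k\zeta)}, \tag{10}$$
where $\xi_i$ is the coefficient of $\zeta^i$ in the Taylor series of the denominator.

**Lemma 4.** *Assume Rayleigh fading with exact reports. Let $j\in S$ be an own UT. Obtain $S'$ from $S$ by replacing some $k\ne j$ with a UT $k'\notin S$ such that $b_{k'}\le b_k$. Then*
$$e^{-2\kappa}u_j(S)\le u_j(S')\le e^{-\kappa/N_t}u_j(S),\qquad\kappa=\int_{b_{k'}}^{b_k}\frac{b\,db}{a_j(a_j+b)} .$$

*Proof.* Let $W=V+\sum_{i\notin S}b_i$. Let $Z$ be a sum of independent variables: one Poisson variable with mean $W/a_j$, and one Bernoulli variable with mean $b_i/(a_j+b_i)$ for each $i\in S\setminus\{j\}$. By comparison of generating functions, the right side of (10) at $\zeta=1/a_j$ is $\Pr(Z<N_t)$.

For $y\ge0$, the event $g_j(S)>y$ is the event in (10) with $\zeta=1/a_j$ and with $W+y$ in place of $W$. The derivative of $\mathbb E(N_t-Z)^+$ with respect to the Poisson mean is $-\Pr(Z<N_t)$. Integrating over $y$ therefore gives
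$$u_j(S)=a_j\,\mathbb E(N_t-Z)^+ .$$

To interpolate between $S'$ and $S$, let $x$ range over $[b_{k'}/a_j,\,b_k/a_j]$. Give the Bernoulli variable of $k$ the mean $p=x/(1+x)$, and give the Poisson variable the mean $(W+b_k)/a_j-x$. Let $Z_-$ be the sum without this Bernoulli variable, and put $A=\Pr(Z_-<N_t)$ and $A'=\Pr(Z_-<N_t-1)$. Then
$$f(x):=\mathbb E(N_t-Z)^+=\mathbb E(N_t-Z_-)^+-pA,$$
$$f'(x)=A-(1-p)^2A-p(A-A')=p\big[(1-p)A+A'\big].$$
Let $\pi=\Pr(Z<N_t)=(1-p)A+pA'$. The bracket lies between $\pi$ and $2\pi$, and $\pi\le f\le N_t\pi$. Hence $p/N_t\le f'/f\le2p$. Integrating over $x$ proves the lemma. ∎

We now improve the bound on $\sum_kv_k$ in (9). The set $T_i$ arises from $T_{i-1}$ by replacing the $(B-i+1)$-th heaviest UT, of weight $d_i$, with $e_i$. Put
$$\kappa_j(i)=\int_{b_{e_i}}^{d_i}\frac{b\,db}{a_{e_j}(a_{e_j}+b)} .$$
This is nondecreasing in $i$, since the interval grows, and in $j$, since $a_{e_j}$ decreases. Let $m$ be the largest $k\le n$ with $k\kappa_k(k)\le1$, or $0$ if there is none.

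For $j\le m$ we have $\sum_{i=j+1}^m\kappa_j(i)\le1$. Lemma 4 gives $u_{e_j}(T_m)\ge e^{-2}v_j$. By (8),
$$\sum_{j\le m}v_j\le e^2\omega_lF^* .$$

If $m<n$, put $q=m+1$. Then $\kappa_q(i)>1/q$ for all $i\ge q$. For $k\ge q$, Lemmas 3(ii) and 4 give
$$v_k\le u_{e_q}(T_k)\le v_q\,e^{-(k-q)/(N_tq)} .$$
Summing and using (8),
$$\sum_{k\ge q}v_k\le(1+N_tq)\,v_q\le(1+N_t)\,\omega_lF^* .$$
Thus $\sum_kv_k\le(N_t+9)\,\omega_lF^*$, and (9) proves (c). ∎

### Part IV: Proof of Theorem 6

**(a)** Take $V=2$ and distinct numbers $a_1,\dots,a_K\in(1,1+1/K)$. For an integer $m\ge1$ and a large number $\theta$, put
$$R_j=a_j\big(\theta+(m+1)\ln a_j\big),\qquad b_j=\frac{\sum_{k=1}^KR_k-V}{K-1}-R_j .$$
Then $V+\sum_{k\le K,\,k\ne j}b_k=R_j$. As $\theta\to\infty$,
$$\frac{b_j}{\theta}\to\frac{\sum_ka_k}{K-1}-a_j>0 .$$
We may therefore fix $\theta$ so that every $\nu_j=b_j/a_j$ is at least $1$. These ratios are distinct, because $b_j$ decreases as $a_j$ increases.

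Add $m$ foreign UTs of weight $D$, and let $B=m+1$. Since $a_j<V$, serving an unreported UT is never profitable.

The reports are unit exponential variables. Let $Y$ be $D$ times the sum of the foreign reports. If all foreign UTs and the own UT $j$ report, the expected payoff given $Y$ is
$$\mathbb E\big[(a_jX_j-R_j-Y)^+\mid Y\big]=a_je^{-(R_j+Y)/a_j}=e^{-\theta}a_j^{-m}e^{-Y/a_j}.$$
Its mean is $e^{-\theta}(a_j+D)^{-m}$. A batch that omits a foreign UT has value at most $\sum_ja_je^{-D/a_j}$. Hence $e^\theta D^mF^{\rm bat}(B)\to1$ as $D\to\infty$.

A sequential procedure can first ask all foreign UTs, and then ask the own UT whose $a_j$ is nearest to $Y/m$. Let $E_j$ be the set of values of $Y$ for which it chooses $j$. Its value, multiplied by $e^\theta D^m$, is
$$\sum_j\int_{E_j}\frac{y^{m-1}e^{-y/a_j}}{a_j^m(m-1)!}\,e^{-y/D}\,dy\ \xrightarrow[D\to\infty]{}\ \sum_j\Pr(a_j\Sigma_m\in E_j),$$
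where $\Sigma_m$ is a sum of $m$ independent unit exponentials. By the law of large numbers, the last sum tends to $K$ as $m\to\infty$.

**(b)** Take $K$ own UTs with $a_k=b_k=1$, take $K-1$ foreign UTs of weight $2$, and let $B=K$. Let $V$ be large and $\epsilon=V^{-2}$. The fading law has three parts:

- the values $V+K-2+y$, with density $2\epsilon y^{-3}$ for $1\le y\le V$;
- an atom at $V$, whose mass makes the mean equal to $1$;
- the remaining mass, at $0$.

This law is bounded, and $\Pr(X=0)\to1$ as $V\to\infty$. For $1\le t\le K$,
$$\Phi(t):=\mathbb E\big(X-V-(K-2+t)\big)^+=\int_t^V(y-t)\,2\epsilon y^{-3}\,dy=\frac\epsilon t\Big(1-\frac tV\Big)^2 .$$

Serving an unreported UT is never profitable. A batch with $t\ge1$ own UTs leaves unreported a total weight of at least $(K-t)+2(t-1)=K-2+t$. Its value is therefore at most $t\Phi(t)\le\epsilon$.

A sequential procedure can ask own UTs until it sees a nonzero report, and spend the remaining requests on foreign UTs. Consider the runs in which the $t$-th report is nonzero and the other $K-1$ reports are zero. They contribute $\Pr(X=0)^{K-1}\Phi(t)$. These sets of runs are disjoint, so
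$$\frac{F^{\rm seq}(B)}{F^{\rm bat}(B)}\ge\Pr(X=0)^{K-1}\sum_{t=1}^K\frac{(1-t/V)^2}{t}\ \xrightarrow[V\to\infty]{}\ H_K .\qquad∎$$
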